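\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,longtable}
\usepackage[authoryear,comma]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Out}{\mathcal O}
\newcommand{\Mat}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\hM}{\widehat M}
\newcommand{\blam}{\bar\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmax}{arg\,max}

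\begin{document}

\title{Information Design with Finite Monitoring\\ and Full Implementation in Nonatomic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study information design under adversarial equilibrium selection in symmetric nonatomic games with finitely many actions and states and continuous payoffs. No potential, concavity, or supermodularity is assumed. Instead, a designer with commitment power may observe how finitely many randomly drawn players respond to their messages before she informs the others. Players are not told whether they were drawn.

We determine the designer's guaranteed payoff in every such game. Call a compact convex set of flows a retract if it contains a best reply to every belief over its own flows and the states. The guaranteed payoff is the infimum, over retracts, of the best Bayes correlated Wardrop equilibrium (BCWE) payoff within the retract. Direct recommendations approach it, by an explicit rule that requires only a positive lower bound on the prior probabilities. An outcome is approximately fully implementable if and only if it is a BCWE supported in every retract. If there is no proper retract and payoffs are Lipschitz, every BCWE is implemented exactly, with obedience as the unique equilibrium. If every action is strictly dominant in some state, one observed player and two additional messages suffice for approximate full implementation of every BCWE.

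\medskip\noindent\textsc{Keywords}: adversarial equilibrium selection, Bayes correlated equilibrium, full implementation, information design, nonatomic games, revelation principle.
\end{abstract}

\section{Introduction}

A recommendation system that is obeyed in one equilibrium may be ignored in another. In a nonatomic game, the outcomes that information can induce in \emph{some} equilibrium are the Bayes correlated Wardrop equilibria (BCWE) of \citet{KSTa}. A designer who cannot select the equilibrium needs \emph{full} implementation, in which every equilibrium produces her target.

\citet{KSTb} showed that direct recommendations achieve this when the game has a strictly concave potential in each state. Their implementation is exact for BCWE with finite support and rational flows, and approximate otherwise. They also noted that their conclusion does not cover a simple platform game with network effects. This leaves two questions. What can a designer guarantee in an arbitrary nonatomic game? Can she do it with direct recommendations?

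We answer both questions for a designer who has one additional ability, which actual recommendation systems often have: she sees whether her first users comply. Formally, she draws finitely many players at random, sends them messages, and observes their actions. She then sends messages to everybody else. Each player acts once and sees only his own message. The sample has measure zero, and there are no transfers. Monitoring of this kind creates no equilibrium outcomes other than BCWE. It can, however, remove equilibria that no static information structure removes (Example~\ref{ex:platform}).

There is a limit to what it can remove. A \emph{retract} is a compact convex set $K$ of flows that contains a best reply to every belief over flows in $K$ and states. Under any information structure, some equilibrium stays in $K$. The main result, Theorem~\ref{th:value}, says that this is the only obstacle. In every symmetric nonatomic game with finitely many actions and states and continuous payoffs, and for every continuous designer payoff $\psi$,
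\begin{equation}\label{eq:intro}
\sup_{\substack{\text{monitored}\\ \text{information structures}}}\ \inf_{\text{equilibria}}\ \E[\psi]
\;=\;
\inf_{\text{retracts }K}\ \max_{\substack{\text{BCWE}\\ \text{supported in }K}}\ \E[\psi].
\end{equation}
The supremum is unchanged if only direct recommendations are allowed. Thus a revelation principle holds for the worst equilibrium.

The recommendations are explicit. From the sample the designer computes a matrix $\hM$, where $\hM_{ab}$ is the frequency with which recommendation $a$ led to action $b$. If she recommends the flow $y$, she expects the flow $y\hM$. In state $\theta$ she chooses $y$ to maximize
\begin{equation}\label{eq:rule}
\psi(y\hM,\theta)+t\,\ip{y-y\hM}{u(y\hM,\theta)},
\end{equation}
where $u$ is the vector of the players' payoffs and $t$ is a large constant. The inner product is the advantage of an obedient player over the average player. The prior does not appear in \eqref{eq:rule}, and one such rule is nearly optimal for all priors bounded away from zero (Theorem~\ref{th:prior}).

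We also characterize the outcomes that can be fully implemented with arbitrary precision. They are the BCWE supported in every retract (Theorem~\ref{th:char}). Call a game \emph{irreducible} if it has no proper retract. With two actions, this just means that no flow is a Wardrop equilibrium in all states at once. In an irreducible game with Lipschitz payoffs, every BCWE is implemented exactly, obedience is the unique equilibrium, and the sample size depends only on the game. Irreducibility is necessary for such uniqueness (Theorem~\ref{th:exact}).

The positive results have counterparts with a large finite number of players and a sample of fixed size (Theorem~\ref{th:finite}). The payoff guarantee holds in every coarse correlated equilibrium. For a strict BCWE of an irreducible game, obedience can be made the only coarse correlated equilibrium. If every action is strictly dominant in some state, obedience can even be made strictly dominant. Under that last assumption, a single observed player suffices for approximate full implementation in the nonatomic game, provided two additional messages are allowed (Theorem~\ref{th:one}).

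All these results use commitment and the secrecy of the sample. The sample size needed for direct recommendations depends on the game, and we do not optimize it.

\subsection{Related Literature}

Bayes correlated equilibrium is due to \citet{BM}. Its nonatomic version and our basic game come from \citet{KSTa,KSTb}. Static information design under adversarial selection is studied by, among others, \citet{MPT}, \citet{LSZ}, and \citet{MOT}. The last paper characterizes implementable outcomes in binary-action supermodular games with dominance states. Its condition, sequential obedience, is stronger than obedience, and its information structures are indirect.

The work closest to ours in spirit is \citet{KSU}. They consider a binary-action supermodular game with a dominance state, in which players revise their actions over time and aggregate play is observed. A promise to release public information if play drifts from the target makes the best equilibrium unique. The idea that information contingent on past play can remove bad equilibria is found there and in \citet{BZ}. Their models and ours are not nested; in particular, the policy of \citet{KSU} is also sequentially optimal. What is new here is a solution for any finite number of actions and arbitrary continuous externalities, including games in which multiplicity cannot be removed. \citet{DE} study sequential information design when the designer selects the equilibrium. \citet{MT} and \citet{Za} enforce obedience with payments that vanish on path or on average.

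Several of our tools have precedents. Retracts are the Nash retracts of \citet{KS}, adapted to flows and states. Recommending a stationary distribution of a deviation matrix is the device of \citet{HS} and \citet{NM}. Lemmas~\ref{le:fix} and~\ref{le:strict} are nonatomic relatives of the dual reduction of \citet{My}. \citet{Zb} compute optimal equilibria from a Lagrangian in which a deviator plays against a mediator. In \eqref{eq:rule} the deviator is the population itself, so its disobedience also changes the flow. Proposition~\ref{pr:key} deals with this difficulty. Finally, \citet{BV} use a sample of agents to estimate demand, \citet{CHJ} obtain prior-free guarantees against a single learning agent, and \citet{ABWB} use compliance to learn payoffs. Our sample is used to learn which strategies are being played.

\subsection{Organization of the Paper}

Section~\ref{se:model} defines monitored information structures and retracts, and Section~\ref{se:examples} illustrates them. Section~\ref{se:retracts} establishes the limits that retracts impose. Section~\ref{se:full} contains the main results. Section~\ref{se:finite} treats finitely many players, and Section~\ref{se:one} treats a single observation. The Appendix lists the symbols.

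\subsection{Notation}

We write $\Delta(X)$ for the set of Borel probability measures on $X$. Distributions on a finite set are row vectors, with the $\ell^1$ norm $\|\cdot\|$, and $e_a$ is the point mass at $a$. The inner product is $\ip{\cdot}{\cdot}$. For a matrix $D$ with rows $D_a$, let $\|D\|=\max_a\|D_a\|$. This norm is submultiplicative, and $\|xD\|\le\|x\|\,\|D\|$. The identity matrix is $I$.

\section{The Model}\label{se:model}

\begin{definition}\label{de:game}
A \emph{basic game} $\Gamma=(\A,\Theta,p,u)$ has a unit mass of players, a finite action set $\A$ with $|\A|\ge2$, a finite state set $\Theta$, a prior $p$ with full support, and a continuous map $u\colon\Y\times\Theta\to\mathbb R^{\A}$. Here $\Y=\Delta(\A)$ is the set of \emph{flows}, and $u_a(y,\theta)$ is the payoff from action $a$.
\end{definition}

Let $\bar u=\max_{a,y,\theta}|u_a(y,\theta)|$. An \emph{outcome} is a map $\mu\colon\Theta\to\Delta(\Y)$, and we write
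\[
\E_\mu[f(y,\theta)]=\sum_{\theta}p(\theta)\int f(y,\theta)\,d\mu(y\mid\theta).
\]
The set $\Out$ of outcomes is convex, and it is compact for the distance
\[
W(\mu,\mu')=\max_\theta\ \sup_{f\ 1\text{-Lipschitz}}\Big|\int f\,d\mu(\cdot\mid\theta)-\int f\,d\mu'(\cdot\mid\theta)\Big|.
\]
Let $\Mat$ be the set of stochastic $\A\times\A$ matrices. For $M\in\Mat$, the outcome $\mu M$ is the image of $\mu$ under $y\mapsto yM$. It satisfies $W(\mu M,\mu'M')\le W(\mu,\mu')+\|M-M'\|$.

\begin{definition}\label{de:bcwe}
An outcome $\mu$ is a \emph{Bayes correlated Wardrop equilibrium} (BCWE) if
\[
\E_\mu\big[y_a\big(u_a(y,\theta)-u_b(y,\theta)\big)\big]\ge0\qquad\text{for all }a\ne b.
\]
It is \emph{strict} if all these inequalities are strict. For a closed set $K\subseteq\Y$, we let $\B(K)$ be the compact set of BCWE that are supported in $K$ in every state.
\end{definition}

Multiplying the inequalities by $M_{ab}$ and summing, we see that a BCWE $\mu$ satisfies
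\begin{equation}\label{eq:bcwe}
\E_\mu\big[\ip{y-yM}{u(y,\theta)}\big]\ge0\qquad\text{for all }M\in\Mat.
\end{equation}

\begin{definition}\label{de:structure}
A \emph{monitored information structure} consists of a finite message set $S$, a sample size $m\ge0$, and the following rules, to which the designer commits.
\begin{itemize}
\item For $j=1,\dots,m$, she draws a player at random, sends him a message $s_j\in S$, and observes his action $a_j$. The law of $s_j$ may depend on $\theta$ and on $(s_i,a_i)_{i<j}$.
\item She then draws $\nu\in\Delta(S)$, with a law that may depend on $\theta$ and on $(s_j,a_j)_{j\le m}$. Each message $s$ is sent to a randomly chosen fraction $\nu_s$ of the other players.
\end{itemize}
The structure is \emph{static} if $m=0$ and \emph{direct} if $S=\A$.
\end{definition}

A player observes only his message. Behavior is described by a stochastic $S\times\A$ matrix $\sigma$, whose row $\sigma_s\in\Y$ is the distribution of responses to message $s$. Thus $a_j$ is drawn from $\sigma_{s_j}$, and the final flow is $\nu\sigma$. Let $\E_\sigma$ be the induced expectation over $(\theta,\nu)$. The outcome $\mu_\sigma$ is the law of $\nu\sigma$ given $\theta$. Since the sample has measure zero, the unnormalized interim payoff vector after message $s$ is
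\[
U^s(\sigma)=\E_\sigma\big[\nu_s\,u(\nu\sigma,\theta)\big].
\]

\begin{definition}\label{de:bwe}
The matrix $\sigma$ is a \emph{Bayesian Wardrop equilibrium} (BWE) if, for every $s\in S$, the row $\sigma_s$ maximizes $\ip{x}{U^s(\sigma)}$ over $x\in\Y$.
\end{definition}

This definition neglects the null event that a given player is sampled. In particular, it places no restriction on messages with $\E_\sigma[\nu_s]=0$. Section~\ref{se:finite} takes that event fully into account.

The information structures of \citet{KSTb} are static structures in our sense. If population $k$ has size $\gamma^k$ and observes the type $\tau^k$, take the pairs $(k,\tau^k)$ as messages and set $\nu=\sum_k\gamma^ke_{(k,\tau^k)}$. The two notions of BWE then coincide.

Most of our constructions have the following simple form.

\begin{definition}\label{de:scheme}
A \emph{direct scheme} of size $n$ is a direct structure in which each action is recommended to $n$ sampled players, whatever the state. Let $\hM_{ab}$ be the fraction of those told $a$ who play $b$. To each possible value of $\hM$ the scheme assigns some $\lambda_{\hM}\in\Out$, and $\nu$ is drawn from $\lambda_{\hM}(\cdot\mid\theta)$.
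\end{definition}

In a direct scheme, behavior is a matrix $M\in\Mat$, and \emph{obedience} is $M=I$. The law of $\hM$ depends on $M$ but not on $\theta$. Let $\blam_M$ be the expectation of $\lambda_{\hM}$ under this law. Then
\[
\mu_M=\blam_MM,\qquad U^a(M)=\E_{\blam_M}\big[y_a\,u(yM,\theta)\big].
\]

An \emph{objective} is a continuous concave function $\Psi\colon\Out\to\mathbb R$. The two leading cases are an expected payoff $\Psi(\mu)=\E_\mu[\psi(y,\theta)]$, with $\psi$ any continuous function, and closeness to a target, $\Psi=-W(\cdot,\mu)$.

\begin{definition}\label{de:retract}
For $K\subseteq\Y$, let $C(K)$ be the convex hull of $u(K\times\Theta)$. A \emph{retract} is a nonempty compact convex set $K\subseteq\Y$ such that
\[
\max_{x\in K}\ip{x}{v}=\max_{x\in\Y}\ip{x}{v}\qquad\text{for all }v\in C(K).
\]
The game is \emph{irreducible} if $\Y$ is its only retract.
\end{definition}

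Retracts do not depend on the prior. A singleton $\{y\}$ is a retract if and only if $y$ is a Wardrop equilibrium in every state. We call such a flow an \emph{ex post equilibrium}.

\section{Examples}\label{se:examples}

The first example shows that monitoring can guarantee strictly more than any static structure. The second shows how \eqref{eq:intro} applies when no outcome is fully implementable.

\begin{example}[Platform access with a rare shock]\label{ex:platform}
Action $a$ is an outside option, and action $b$ is joining a platform. The state $\theta\in\{0,1\}$ equals $1$ with a small probability $q>0$. Payoffs are
\[
u_a(y,\theta)=1,\qquad u_b(y,\theta)=\min\{4y_b,\,4-4y_b\}+2\theta .
\]
State $0$ is the game of \citet{MSS}, which \citet{KSTb} use to show the limits of their theorem. The designer maximizes the expected total payoff.

Let $\mu$ be the following outcome. In state $0$, we have $y_b=0$ with probability $1/3$ and $y_b=1/2$ with probability $2/3$. In state $1$, we have $y_b=1$. The inequalities of Definition~\ref{de:bcwe} hold state by state, so $\mu$ is a BCWE. Its total payoff is $\frac43(1-q)+2q>\frac43$.

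The only Wardrop equilibrium of state $1$ is $y_b=1$, and it is not an equilibrium of state $0$. By Lemma~\ref{le:irreducible} the game is irreducible. By Theorem~\ref{th:exact}, some direct scheme has obedience as its unique BWE, with outcome exactly $\mu$.

Now take any static structure, direct or not. Write $x=y_b$ and let
\[
g(x)=\min\{4x-1,\,3-4x\},\qquad \Phi_\theta(x)=\int_0^xg(z)\,dz+2\theta x .
\]
Let $\sigma$ maximize $\E_\sigma[\Phi_\theta(x)]$. The law of $(\theta,\nu)$ does not depend on $\sigma$, so the first-order conditions say that $\sigma$ is a BWE, as in \citet{Sa}. We have $\Phi_0\le(1-g^2)/8$: there is equality on $[1/2,1]$, while $\Phi_0\le0$ and $|g|\le1$ on $[0,1/2]$. Comparing $\sigma$ with the constant behavior $x=3/4$ gives
\[
\frac{1-\E_\sigma[g(x)^2]}{8}+2q\ \ge\ \frac18+\frac{3q}{2},
\]
so $\E_\sigma[g(x)^2]\le4q$. The total payoff of this BWE is therefore
\[
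1+\E_\sigma[xg(x)+2\theta x]\le1+2\sqrt q+2q .
\]
For $q=1/100$, no static structure guarantees more than $1.22$, and the bound tends to $1$ as $q\to0$. Monitoring guarantees more than $4/3$ for every $q>0$.
\end{example}

\begin{example}[A rival network]\label{ex:rival}
Add to Example~\ref{ex:platform} a third action $c$ with payoff $u_c(y,\theta)=3y_c$. Both $\{e_c\}$ and the face $Z=\{y\colon y_c=0\}$ are retracts.

Every retract $K$ contains one of them. To see this, take $y\in K$. If $u_b(y,1)>u_c(y,1)$, then $b$ is the unique best reply at $(y,1)$, so $e_b\in K$. Since $a$ is the unique best reply at $(e_b,0)$, we get $Z\subseteq K$. Otherwise $c$ is the unique best reply at $(y,0)$, and $e_c\in K$.

These two retracts are disjoint, so no outcome is fully implementable. Still, Theorem~\ref{th:value} gives the guaranteed total payoff. It is the minimum of $3$ and the best total payoff in $\B(Z)$, and hence it exceeds $4/3$.
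\end{example}

\section{Retracts}\label{se:retracts}

We begin with the restrictions that every monitored information structure must respect.

\begin{proposition}\label{pr:upper}
Fix a monitored information structure. Every BWE outcome is a BCWE. For every retract $K$, there is a BWE $\sigma$ with all its rows in $K$, and then $\mu_\sigma\in\B(K)$.
\end{proposition}

In particular, BWE exist, and $\B(K)$ is nonempty for every retract $K$.

\begin{proof}
If $\sigma$ is a BWE, then
\[
\E_{\mu_\sigma}\big[y_a\big(u_a(y,\theta)-u_b(y,\theta)\big)\big]=\sum_s\sigma_{sa}\big(U^s_a(\sigma)-U^s_b(\sigma)\big)\ge0 .
\]

The probability of each record $(s_j,a_j)_{j\le m}$ is a polynomial in $\sigma$, so each $U^s$ is continuous. By Kakutani's theorem, there is $\sigma\in K^S$ such that each $\sigma_s$ maximizes $\ip{x}{U^s(\sigma)}$ over $x\in K$. Every flow $\nu\sigma$ lies in $K$. Hence $U^s(\sigma)$ is a nonnegative multiple of an element of the compact convex set $C(K)$. Since $K$ is a retract, $\sigma_s$ is also a maximizer over $\Y$.
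\end{proof}

The proof uses only that the law of $\nu$ given $\theta$ is continuous in $\sigma$. The proposition therefore applies to any monitoring technology with this property.

Next we give criteria for irreducibility. Call the game \emph{responsive} if, for every flow $y$ and action $a$, there is a belief over $\Theta$ under which $a$ is the unique best reply to $y$. This holds, for instance, if every action is strictly dominant in some state.

\begin{lemma}\label{le:irreducible}
A responsive game is irreducible. In a game with two actions, every retract other than $\Y$ contains an ex post equilibrium. Hence such a game is irreducible if and only if it has no ex post equilibrium.
\end{lemma}

\begin{proof}
In a responsive game, a retract contains every $e_a$, so it equals $\Y$.

Let $\A=\{a,b\}$ and let $K\ne\Y$ be a retract, say with $e_b\notin K$. Then $u_b\le u_a$ on $K\times\Theta$. If $e_a\in K$, then $e_a$ is an ex post equilibrium. Otherwise $u_a\le u_b$ on $K\times\Theta$ as well, and every flow in $K$ is an ex post equilibrium.
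\end{proof}

Retracts also arise from disobedience that the designer cannot make costly. Suppose that she recommends $y$ and that behavior is $M$. The advantage of an obedient player over the average player is
\[
h_M(y,\theta)=\ip{y-yM}{u(yM,\theta)} .
\]
For $\lambda\in\Out$, define
\begin{equation}\label{eq:HG}
H(\lambda,M)=\E_\lambda[h_M(y,\theta)],\qquad
G(M)=\max_{\lambda\in\Out}H(\lambda,M)=\sum_\theta p(\theta)\max_{y\in\Y}h_M(y,\theta).
\end{equation}
Both functions are continuous, and $H$ is affine in $\lambda$. In a direct scheme,
\begin{equation}\label{eq:test}
H(\blam_M,M)=\sum_a\ip{e_a-M_a}{U^a(M)},\quad\text{which is at most $0$ if $M$ is a BWE.}
\end{equation}

The set $\Fix(M)=\{z\in\Y\colon zM=z\}$ is nonempty, compact, and convex, and $h_M$ vanishes on it. Each term of the sum in \eqref{eq:HG} is therefore nonnegative. It follows that
\begin{equation}\label{eq:hG}
G(M)\ge0\quad\text{and}\quad h_M(y,\theta)\le G(M)/p(\theta)\quad\text{for all }(y,\theta).
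\end{equation}

\begin{lemma}\label{le:fix}
Let $M\in\Mat$. Suppose that $h_M(y,\theta)\le0$ for all $(y,\theta)$, or that $\ip{y-yM}{u(y,\theta)}\le0$ for all $(y,\theta)$. Then $\Fix(M)$ is a retract.
\end{lemma}

\begin{proof}
Take $z\in\Fix(M)$ and $x\in\Y$, and let $y=(1-\eta)z+\eta x$. Then $y-yM=\eta(x-xM)$, and both $y$ and $yM$ tend to $z$ as $\eta\to0$. Dividing either hypothesis by $\eta$ and passing to the limit gives $\ip{x-xM}{u(z,\theta)}\le0$. By linearity,
\[
\ip{xM}{v}\ge\ip{x}{v}\qquad\text{for all }x\in\Y\text{ and }v\in C(\Fix(M)).
\]
So $x\mapsto xM$ maps the compact convex set $\argmax_{x\in\Y}\ip{x}{v}$ into itself, and it has a fixed point there.
\end{proof}

\begin{lemma}\label{le:strict}
In an irreducible game, $G(M)>0$ for every $M\ne I$. Moreover, strict BCWE exist and are dense in the set of BCWE.
\end{lemma}

\begin{proof}
If $G(M)=0$, then $\Fix(M)$ is a retract by \eqref{eq:hG} and Lemma~\ref{le:fix}. Hence $\Fix(M)=\Y$ and $M=I$.

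Suppose that there is no strict BCWE. As $\lambda$ ranges over $\Out$, the vectors $\big(\E_\lambda[y_a(u_a-u_b)]\big)_{a\ne b}$ form a convex set that misses the open positive orthant. By separation, there are weights $w_{ab}\ge0$, for $a\ne b$, that sum to $1$ and satisfy
\[
\sum_{a\ne b}w_{ab}\,\E_\lambda[y_a(u_a-u_b)]\le0\qquad\text{for all }\lambda\in\Out .
\]
Let $M\ne I$ be the stochastic matrix with off-diagonal entries $w_{ab}$. The inequality reads $\E_\lambda[\ip{y-yM}{u(y,\theta)}]\le0$. Apply it to the outcome that selects an arbitrary flow in one state and an element of $\Fix(M)$ in the others. This gives the second hypothesis of Lemma~\ref{le:fix}. So $\Fix(M)\ne\Y$ is a retract, a contradiction.

Density follows by mixing any BCWE with a strict one.
\end{proof}

\section{Full Implementation}\label{se:full}

\subsection{The Guaranteed Payoff}

For an objective $\Psi$, let
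\begin{equation}\label{eq:V}
V=\inf_{K\text{ retract}}\ \max_{\mu\in\B(K)}\Psi(\mu).
\end{equation}
The next theorem identifies $V$ as the designer's value under adversarial equilibrium selection.

\begin{theorem}\label{th:value}
Let $\Gamma$ be a basic game and let $\Psi$ be an objective.
\begin{enumerate}
\item[(i)] For every monitored information structure, the infimum of $\Psi(\mu_\sigma)$ over its BWE $\sigma$ is at most $V$.
\item[(ii)] For every $\eps>0$, there is a direct scheme such that $\Psi(\mu_M)\ge V-\eps$ for every BWE $M$.
\end{enumerate}
\end{theorem}

Part (i) is immediate from Proposition~\ref{pr:upper}. For part (ii), imagine first that the designer knows $M$. If $G(M)>0$, she can make obedience strictly better than $M$, so that $M$ is not an equilibrium. If $G(M)=0$, then $\Fix(M)$ is a retract. She can recommend her best BCWE in that retract, and $M$ reproduces it.

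A finite sample cannot tell these two cases apart when $G(M)$ is small, and mixing the two responses could create new, bad equilibria. We therefore merge them into one criterion. For $t>0$, let
\[
J_t(\lambda,M)=\Psi(\lambda M)+tH(\lambda,M),\qquad L(t,M)=\max_{\lambda\in\Out}J_t(\lambda,M).
\]
The core of the proof is the following bound, which is uniform in $M$.

\begin{proposition}\label{pr:key}
We have $\displaystyle\liminf_{t\to\infty}\ \inf_{M\in\Mat}L(t,M)\ge V$.
\end{proposition}

The off-diagonal entries of a minimizing matrix may vanish at different rates as $t$ grows. The relevant retract is determined by the disobedience that is large compared with $1/t$, and we extract it with resolvents.

\begin{proof}[Proof of Proposition~\ref{pr:key}]
Suppose, to the contrary, that $L(t_k,M_k)\le V-\eps$ for some $\eps>0$, some $t_k\to\infty$, and some $M_k\in\Mat$. Since $L(t,M)\ge\min\Psi+tG(M)$, the sequence $t_kG(M_k)$ is bounded. By \eqref{eq:hG}, there is a constant $C_0$ such that
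\begin{equation}\label{eq:bounded}
t_k\,h_{M_k}(y,\theta)\le C_0\qquad\text{for all }k,y,\theta .
\end{equation}

In this proof, $r$ and $r'$ range over $\{1,1/2,1/3,\dots\}$. Define
\[
R_k(r)=\big(I+rt_k(I-M_k)\big)^{-1}=\frac1{1+rt_k}\sum_{j\ge0}\Big(\frac{rt_k}{1+rt_k}\Big)^jM_k^j .
\]
These matrices are stochastic. For fixed $k$ they commute with each other and with $M_k$, and
\begin{equation}\label{eq:resolvent}
t_kR_k(r)(I-M_k)=\frac{I-R_k(r)}{r}.
\end{equation}
After passing to a subsequence, we may assume that $R_k(r)\to R(r)\in\Mat$ for every $r$. Since $t_k\to\infty$, \eqref{eq:resolvent} gives $R_k(r)M_k\to R(r)$ as well. Using \eqref{eq:resolvent} again,
\begin{equation}\label{eq:limit}
t_k\,h_{M_k}\big(xR_k(r),\theta\big)=\frac1r\,\ip{x-xR_k(r)}{u(xR_k(r)M_k,\theta)}\ \longrightarrow\ \frac1r\,h_{R(r)}(x,\theta)
\end{equation}
as $k\to\infty$, uniformly in $(x,\theta)\in\Y\times\Theta$. Let $\Pi\in\Mat$ be a limit point of $R(r)$ as $r\to0$.

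\begin{claim}\label{cl:retract}
The set $K=\Fix(\Pi)$ is a retract.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:retract}]
By \eqref{eq:bounded} and \eqref{eq:limit}, we have $h_{R(r)}\le rC_0$. Hence $h_\Pi\le0$, and Lemma~\ref{le:fix} applies.
\end{proof}

\begin{claim}\label{cl:linear}
There is a constant $C_1$ such that $\|R(r)-\Pi\|\le C_1r$ for all $r$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:linear}]
Compute $t_kR_k(r)R_k(r')(I-M_k)$ in two ways with \eqref{eq:resolvent}, and let $k\to\infty$. This gives
\[
\frac{(I-R(r))R(r')}{r}=\frac{R(r)(I-R(r'))}{r'},
\]
and therefore
\begin{equation}\label{eq:rr}
\|R(r')-R(r)R(r')\|\le2r/r' .
\end{equation}
Let $r\to0$ along the sequence that defines $\Pi$. Since the matrices $R(r)$ commute, we obtain $\Pi R(r')=R(r')\Pi=R(r')$ for all $r'$. Letting $r'\to0$ along the same sequence gives $\Pi^2=\Pi$.

Now fix $r'$ with $\|R(r')-\Pi\|\le1/2$, and put $D=R(r)-\Pi$. Then $D\Pi=D$ and $DR(r')=R(r)R(r')-R(r')$. From
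\[
D=DR(r')+D\big(\Pi-R(r')\big)
\]
and \eqref{eq:rr}, we get $\|D\|\le2r/r'+\|D\|/2$. The claim holds with $C_1=4/r'$.
\end{proof}

By Claim~\ref{cl:retract} and \eqref{eq:V}, there is $\mu\in\B(K)$ with $\Psi(\mu)\ge V$. Use $\lambda=\mu R_k(r)$ in the definition of $L(t_k,M_k)$ and let $k\to\infty$. By \eqref{eq:limit},
\begin{equation}\label{eq:almost}
V-\eps\ \ge\ \Psi(\mu R(r))+\frac1r\,\E_\mu\big[h_{R(r)}(y,\theta)\big].
\end{equation}
Let $\omega$ be a nondecreasing modulus of continuity common to all the functions $u_a(\cdot,\theta)$. For $y\in K$ we have $y=y\Pi$, so $\|y-yR(r)\|\le C_1r$ by Claim~\ref{cl:linear}. Together with \eqref{eq:bcwe}, this yields
\[
\E_\mu\big[h_{R(r)}(y,\theta)\big]\ \ge\ \E_\mu\big[\ip{y-yR(r)}{u(y,\theta)}\big]-C_1r\,\omega(C_1r)\ \ge\ -C_1r\,\omega(C_1r).
\]
Also $W(\mu R(r),\mu)\le C_1r$. Letting $r\to0$ in \eqref{eq:almost} gives $V-\eps\ge\Psi(\mu)\ge V$, a contradiction.
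\end{proof}

The next lemma lets the designer replace $M$ by its estimate.

\begin{lemma}\label{le:sample}
Let $J\colon\Out\times\Mat\to\mathbb R$ be continuous, and concave in its first variable. For every $\eps>0$ there is $n_0$ such that, for every direct scheme of size $n\ge n_0$ and every behavior $M$,
\[
J(\blam_M,M)\ \ge\ \E\big[J(\lambda_{\hM},\hM)\big]-\eps .
\]
The threshold $n_0$ depends on $J$ only through a bound on $|J|$ and a modulus of continuity of $J$ in $M$ that is uniform in $\lambda$.
\end{lemma}

\begin{proof}
Row $a$ of $\hM$ is the empirical distribution of $n$ independent draws from $M_a$. Hence
\begin{equation}\label{eq:lln}
\E\|\hM-M\|\le|\A|^{3/2}n^{-1/2}.
\end{equation}
By concavity, $J(\blam_M,M)\ge\E[J(\lambda_{\hM},M)]$. Since $J$ is bounded and uniformly continuous, \eqref{eq:lln} implies that $\E\big[\max_\lambda|J(\lambda,\hM)-J(\lambda,M)|\big]\to0$, uniformly in $M$.
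\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Only (ii) remains. By Proposition~\ref{pr:key}, choose $t$ such that $L(t,M)\ge V-\eps/2$ for all $M$. Let $\lambda_{\hM}$ maximize $J_t(\cdot,\hM)$. By Lemma~\ref{le:sample}, for $n$ large,
\begin{equation}\label{eq:certificate}
\Psi(\mu_M)+tH(\blam_M,M)\ \ge\ V-\eps\qquad\text{for all }M\in\Mat .
\end{equation}
If $M$ is a BWE, the second term is at most $0$ by \eqref{eq:test}.
\end{proof}

With two actions, Lemma~\ref{le:irreducible} makes the value explicit. If there is an ex post equilibrium, $V$ is the designer's payoff at the worst one. Otherwise, $V$ is her payoff at the best BCWE.

When the objective is an expected payoff, $J_t$ can be maximized state by state. The designer then does not need to know the players' common prior. Write $V_p$ for the value \eqref{eq:V} under the prior $p$.

\begin{theorem}\label{th:prior}
Fix $\A$, $\Theta$, $u$, a continuous function $\psi\colon\Y\times\Theta\to\mathbb R$, and $\eps,\beta>0$. There exist $t$ and $n$ with the following property. Consider a direct scheme of size $n$ that, given $\theta$ and $\hM$, recommends a flow maximizing \eqref{eq:rule}. For every prior $p$ with $\min_\theta p(\theta)\ge\beta$, the expectation of $\psi$ is at least $V_p-\eps$ in every BWE.
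\end{theorem}

\begin{proof}
We index $L$ by the prior. Then $L_p(t,M)=\sum_\theta p(\theta)\Lambda_\theta(t,M)$, where
\[
\Lambda_\theta(t,M)=\max_{y\in\Y}\big\{\psi(yM,\theta)+t\,h_M(y,\theta)\big\}\ \ge\ \min\psi .
\]
So the scheme maximizes $J_t(\cdot,\hM)$ for every prior. Given $t$, the threshold in Lemma~\ref{le:sample} can be taken independent of $p$. It remains to find one $t$ such that $L_p(t,M)\ge V_p-\eps/2$ for all $M$ and all admissible $p$.

If there is none, take $t_k\to\infty$, matrices $M_k$, and admissible priors $p_k\to p$ with $L_{p_k}(t_k,M_k)<V_{p_k}-\eps/2$. Since $V_{p_k}\le\max\psi$ and $p_k(\theta)\ge\beta$, the numbers $\Lambda_\theta(t_k,M_k)$ are bounded. Hence $L_{p_k}(t_k,M_k)-L_p(t_k,M_k)\to0$, and Proposition~\ref{pr:key} gives $\liminf_kV_{p_k}\ge V_p+\eps/2$.

On the other hand, fix a retract $K$. Any limit of BCWE for the priors $p_k$ that are supported in $K$ is a BCWE for $p$ supported in $K$. So $\limsup_kV_{p_k}$ is at most the best payoff in $\B(K)$ under $p$. Taking the infimum over $K$ gives $\limsup_kV_{p_k}\le V_p$, a contradiction.
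\end{proof}

\subsection{Implementable Outcomes}

We now pass from payoffs to outcomes.

\begin{theorem}\label{th:char}
For an outcome $\mu$ of a basic game, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eps>0$, some monitored information structure has all its BWE outcomes within distance $\eps$ of $\mu$.
\item[(b)] For every $\eps>0$, some direct scheme has all its BWE outcomes within distance $\eps$ of $\mu$.
\item[(c)] The outcome $\mu$ is a BCWE and is supported in every retract.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:value} to $\Psi=-W(\cdot,\mu)$. Each of (a) and (b) is equivalent to $V=0$. By \eqref{eq:V}, this means that $\mu\in\B(K)$ for every retract $K$.
\end{proof}

It follows that adversarial selection is costless for all objectives if and only if every BCWE is supported in every retract. Irreducible games satisfy this condition.

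So do the games with a strictly concave potential of \citet{KSTb}. Indeed, let $\mu$ be a BCWE of such a game and let $K$ be a retract. The static direct structure that draws $\nu$ from $\mu$ has a BWE $M$ with rows in $K$, and $H(\mu,M)\le0$. With \eqref{eq:bcwe}, this gives $\E_\mu[\ip{y-yM}{u(y,\theta)-u(yM,\theta)}]\ge0$. Strict concavity forces $y=yM\in K$ almost surely.

In irreducible games with Lipschitz payoffs, the approximation can be removed.

\begin{theorem}\label{th:exact}
Let $\Gamma$ be a basic game whose payoffs are Lipschitz in the flow. The following are equivalent.
\begin{enumerate}
\item[(a)] The game is irreducible.
\item[(b)] There is $n$ such that, for every BCWE $\mu$, some direct scheme of size $n$ has obedience as its unique BWE and has outcome exactly $\mu$.
\item[(c)] Obedience is the unique BWE of some direct monitored information structure.
\end{enumerate}
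\end{theorem}

No restriction is placed on the support of $\mu$, and its obedience constraints may bind. The scheme has three regimes. If nobody in the sample disobeys, the designer uses $\mu$. If a few disobey, she uses a strict BCWE. If many disobey, she makes the observed behavior as costly as possible. When the rate $d$ of disobedience is very small, the first regime can reward it by an amount of order $d^2$. The second regime then has probability of order $nd$ and imposes a cost of order $d$, so it prevails when $n$ is large.

For the proof, define the total disobedience and the obedience margin by
\[
d(M)=\sum_{a\ne b}M_{ab},\qquad
\kappa(\lambda,M)=\min_{a\ne b}\E_\lambda\big[y_a\big(u_a(yM,\theta)-u_b(yM,\theta)\big)\big].
\]
The function $\kappa$ is continuous, concave in $\lambda$, and at least $-2\bar u$. Moreover,
\begin{equation}\label{eq:basic}
\|y-yM\|\le2d(M),\qquad H(\lambda,M)\ge\kappa(\lambda,M)\,d(M).
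\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Clearly (b) implies (c). Under (c), Proposition~\ref{pr:upper} shows that every retract contains all rows of $I$, which gives (a).

Assume (a), and let $\ell$ be a Lipschitz constant for all the functions $u_a(\cdot,\theta)$. By Lemma~\ref{le:strict}, there is a strict BCWE $\mu^+$. Choose $\alpha>0$ and then $\rho\in(0,1/2]$ such that
\begin{equation}\label{eq:margin}
\kappa(\mu^+,M)\ge\alpha\quad\text{whenever }d(M)\le2\rho,
\end{equation}
and such that $8\ell\rho\le\alpha$. Given a BCWE $\mu$, define
\begin{equation}\label{eq:three}
\lambda_{\hM}=
\begin{cases}
\mu&\text{if }\hM=I,\\
\mu^+&\text{if }0<d(\hM)\le2\rho,\\
\text{a maximizer of }H(\cdot,\hM)&\text{if }d(\hM)>2\rho .
\end{cases}
\end{equation}
If $M=I$, then $\hM=I$. So obedience is a BWE and has outcome $\mu$. By \eqref{eq:test}, the next two claims exclude every other $M$. Their thresholds for $n$ do not depend on $\mu$.

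\begin{claim}\label{cl:far}
There is $\gamma>0$ such that, for $n$ large, $H(\blam_M,M)\ge\gamma/2$ whenever $d(M)\ge\rho$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:far}]
Let $\gamma$ be the smaller of $\alpha\rho/2$ and $\min\{G(M')\colon d(M')\ge2\rho\}$. It is positive by Lemma~\ref{le:strict}. By \eqref{eq:basic} and \eqref{eq:margin}, $H(\lambda_{\hM},\hM)$ is always nonnegative, and it is at least $\gamma$ when $d(\hM)\ge\rho/2$. By \eqref{eq:lln}, the probability of this event tends to $1$, uniformly over $M$ with $d(M)\ge\rho$. Now apply Lemma~\ref{le:sample} to $H$.
\end{proof}

\begin{claim}\label{cl:near}
For $n$ large, $H(\blam_M,M)>0$ whenever $0<d(M)<\rho$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:near}]
Write $d=d(M)$, $\pi_0=\Prob(\hM=I)$, and $\pi_2=\Prob(d(\hM)>2\rho)$. We have $\pi_0=\prod_aM_{aa}^n\le e^{-nd}$. By concavity of $z\mapsto1-e^{-nz}$,
\[
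1-\pi_0\ \ge\ \frac d\rho\,(1-e^{-n\rho}).
\]
The variable $d(\hM)$ has mean $d$ and variance at most $d/n$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\pi_2\le\frac{d}{n\rho^2}.
\end{equation}
By \eqref{eq:bcwe} and \eqref{eq:basic}, $H(\mu,M)\ge-4\ell d^2$. Also $H(\mu^+,M)\ge\alpha d$, and $H(\lambda,M)\ge-2\bar ud$ for every $\lambda$. Therefore
\begin{align*}
H(\blam_M,M)&\ \ge\ -4\ell d^2+(1-\pi_0-\pi_2)\,\alpha d-2\bar u\,\pi_2\,d\\
&\ \ge\ d^2\Big[\frac\alpha\rho(1-e^{-n\rho})-4\ell-\frac{\alpha+2\bar u}{n\rho^2}\Big].
\end{align*}
Since $4\ell\le\alpha/(2\rho)$, the bracket is positive for $n$ large.
\end{proof}

This proves (b).
\end{proof}

\section{Games with Finitely Many Players}\label{se:finite}

With finitely many players, each player may belong to the sample and so may influence everybody's recommendations. We show that direct schemes withstand this.

Fix a direct scheme of size $n$, let $m=n|\A|$, and let there be $N>m$ players. The designer fills the $m$ places in the sample with distinct players, uniformly at random. She observes $\hM$, draws $y$ from $\lambda_{\hM}(\cdot\mid\theta)$, and gives the other players independent recommendations with law $y$. A player who chooses $a$ receives $u_a(y^N,\theta)$, where $y^N$ is the empirical distribution of all $N$ actions. The outcome is the law of $y^N$ given $\theta$.

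A pure strategy maps recommendations to actions, and we identify it with a matrix in $\Mat$ whose entries are $0$ or $1$. A \emph{coarse correlated $\delta$-equilibrium} is a distribution over pure profiles under which no player gains more than $\delta$ by switching to a fixed strategy. The profile is drawn independently of the state and of the designer's draws. For $\delta=0$ we omit $\delta$. Every Bayes Nash equilibrium is a coarse correlated equilibrium.

\begin{theorem}\label{th:finite}
Let $\Gamma$ be a basic game.
\begin{enumerate}
\item[(i)] For every objective $\Psi$ and every $\eps>0$, there are a direct scheme and $\delta>0$ such that, for all large $N$, the outcome $\mu'$ of every coarse correlated $\delta$-equilibrium satisfies $\Psi(\mu')\ge V-\eps$.
\item[(ii)] If $\Gamma$ is irreducible and $\mu$ is a strict BCWE, there is a direct scheme under which obedience is the unique coarse correlated equilibrium for all large $N$. Its outcome converges to $\mu$ as $N\to\infty$.
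\item[(iii)] If $\Gamma$ is responsive, the scheme in (ii) can be chosen so that obedience is strictly dominant for all large $N$.
\end{enumerate}
\end{theorem}

In each part the scheme, and hence the sample size, does not depend on $N$. By Lemma~\ref{le:strict}, the outcomes covered by (ii) and (iii) are dense in the set of BCWE.

\begin{proof}
Fix a direct scheme. For a pure profile $F=(F^1,\dots,F^N)$, let $M=\frac1N\sum_iF^i$ and let $\mu^F$ be its outcome.

\begin{claim}\label{cl:approx}
As $N\to\infty$, we have $W(\mu^F,\mu_M)=o(1)$. If player $i$ switches to a pure strategy $F'$, his payoff is $\sum_a\ip{F'_a}{U^a(M)}+o(1)$. Both errors are uniform in $F$, $i$, and $F'$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:approx}]
If the sample were drawn with replacement, $\hM$ would have the same law under $F$ as in the nonatomic game under $M$. The two samples can be coupled so that, with probability at least $1-m^2/N$, they coincide and avoid $i$. On this event the same $y$ is drawn, and the recommendation to $i$ has law $y$.

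Condition on the state, the sample, and $y$. The unsampled players $j\ne i$ choose independent actions with laws $yF^j$. Hence
\[
\E\|y^N-yM\|\le\sqrt{|\A|/N}+2(m+1)/N .
\]
The claim follows because $u$ is bounded and uniformly continuous.
\end{proof}

Let $T(F)$ be the average over players of the gain from switching to obedience. By Claim~\ref{cl:approx} and \eqref{eq:test},
\begin{equation}\label{eq:T}
T(F)=H(\blam_M,M)+o(1),
\end{equation}
uniformly in $F$. In a coarse correlated $\delta$-equilibrium, the expectation of $T$ is at most $\delta$.

(i) Take a scheme that satisfies \eqref{eq:certificate} with $\eps/2$ in place of $\eps$. By Claim~\ref{cl:approx}, \eqref{eq:T}, and uniform continuity of $\Psi$, for large $N$ we have
\[
\Psi(\mu^F)+tT(F)\ge V-3\eps/4\qquad\text{for all }F .
\]
Take expectations, use concavity of $\Psi$, and set $\delta=\eps/(4t)$.

(ii) Use the scheme \eqref{eq:three} with $\mu^+=\mu$ and with $\alpha,\rho$ satisfying \eqref{eq:margin}. Claim~\ref{cl:far} and \eqref{eq:cheb} do not use the Lipschitz assumption. For $n$ large and $d(M)<\rho$, concavity of $\kappa$ gives
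\[
\min_{a\ne b}\big(U^a_a(M)-U^a_b(M)\big)=\kappa(\blam_M,M)\ \ge\ (1-\pi_2)\alpha-2\bar u\pi_2\ \ge\ \alpha/2 .
\]
Fix an $n$ for which this and Claim~\ref{cl:far} hold, and let $N$ be large. If $d(M)<\rho$, every disobedient player gains strictly by obeying, by Claim~\ref{cl:approx}. If $d(M)\ge\rho$, then $T(F)>0$ by Claim~\ref{cl:far} and \eqref{eq:T}.

Thus $T$ is positive at every pure profile other than obedience, where it is zero. Every coarse correlated equilibrium is therefore concentrated on obedience, and one exists because the game is finite. Convergence of the outcome follows from Claim~\ref{cl:approx}.

(iii) For each $M$, the basic game with payoffs $(y,\theta)\mapsto u(yM,\theta)$ is responsive. By Lemmas~\ref{le:irreducible} and~\ref{le:strict}, it has a strict BCWE. This means that $\max_\lambda\kappa(\lambda,M)>0$.

Let $\lambda_I=\mu$, and let $\lambda_{\hM}$ maximize $\kappa(\cdot,\hM)$ for $\hM\ne I$. By compactness of $\Mat$, there is $\alpha>0$, independent of $n$, such that $\kappa(\lambda_{\hM},\hM)\ge\alpha$ for all $\hM$. For $n$ large, Lemma~\ref{le:sample} gives $\kappa(\blam_M,M)\ge\alpha/2$ for all $M$. By Claim~\ref{cl:approx}, for large $N$ obedience is the unique best reply to every profile of the other players. The obedient outcome again converges to $\mu$.
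\end{proof}

\section{Implementation with a Single Observation}\label{se:one}

Direct schemes use the sample to estimate behavior. In equilibrium, however, the players already know that behavior, and the designer can make the action of one player reveal what she needs.

\begin{theorem}\label{th:one}
Suppose that each action $c$ is strictly dominant in some state $\theta_c$, that is, $u_c(y,\theta_c)>u_{c'}(y,\theta_c)$ for all $y$ and all $c'\ne c$. For every BCWE $\mu$ and every $\eps>0$, there is a monitored information structure with $m=1$ and $|\A|+2$ messages whose BWE outcomes all lie within distance $\eps$ of $\mu$.
\end{theorem}

\begin{proof}
The game is irreducible, so by Lemma~\ref{le:strict} we may assume that $\mu$ is strict. Choose $\rho>0$ such that $\kappa(\mu,M)>0$ whenever $d(M)\le\rho$. Fix two distinct actions $a$ and $b$, and let $S=\A\cup\{\ast,\circ\}$. To \emph{broadcast} a message is to send it to all unsampled players.

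Independently of the state, the designer secretly selects one of the following procedures, with respective probabilities $\eta$, $\eta$, $\eta^2$, and $1-2\eta-\eta^2$.
\begin{enumerate}
\item If the state is $\theta_c$ for some action $c$, broadcast $c$.
\item Give the sampled player a uniformly drawn recommendation in $\A$. If he disobeys and the state is $\theta_b$, broadcast $\ast$.
\item If the state is $\theta_a$, broadcast $\ast$.
\item Give the sampled player the message $\ast$. If he plays $a$, draw $\nu\in\Delta(\A)$ from $\mu(\cdot\mid\theta)$.
\end{enumerate}
In all remaining cases she broadcasts $\circ$. In procedures 1 and 3 the sampled player receives $\circ$ and his action is ignored.

Let $\sigma$ be a BWE, and let $M$ consist of its rows indexed by $\A$. The message $\ast$ is broadcast in state $\theta_b$ with total probability $\eta\,p(\theta_b)\,d(M)/|\A|$, in state $\theta_a$ with total probability $\eta^2p(\theta_a)$, and in no other state. Strict dominance holds with a uniform margin because $\Y$ is compact. So, for $\eta$ below a threshold that depends only on $\Gamma$ and $\rho$, the inequality $d(M)>\rho$ implies $\sigma_\ast=e_b$.

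In that case procedure 4 issues no recommendations. Unsampled players then receive each recommendation $c$ with positive probability, and only in state $\theta_c$. This forces $M=I$, a contradiction. Hence $d(M)\le\rho$.

For $c'\ne c$, the difference $U^c_c(\sigma)-U^c_{c'}(\sigma)$ is now the sum of a positive term from procedure 1 and a nonnegative term from procedure 4. Therefore $M=I$. The message $\ast$ is then broadcast only in state $\theta_a$, so $\sigma_\ast=e_a$. Procedure 4 thus produces $\mu$, and $W(\mu_\sigma,\mu)\le2(2\eta+\eta^2)$. Taking $\eta$ small completes the proof.
\end{proof}

\appendix

\section{List of Symbols and Acronyms}

\begin{longtable}{p{.17\textwidth}p{.76\textwidth}}
$\A$, $\Y$, $\Theta$ & actions, flows, and states, Definition~\ref{de:game}\\
$\B(K)$ & BCWE supported in $K$, Definition~\ref{de:bcwe}\\
$C(K)$ & convex hull of $u(K\times\Theta)$, Definition~\ref{de:retract}\\
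$d(M)$, $\kappa(\lambda,M)$ & total disobedience and obedience margin, defined before \eqref{eq:basic}\\
$\Fix(M)$ & flows $z$ with $zM=z$\\
$h_M$, $H$, $G$ & advantage of obedience, its expectation, and the largest expectation, \eqref{eq:HG}\\
$J_t$, $L$ & the designer's criterion and its maximum, defined before Proposition~\ref{pr:key}\\
$\Mat$, $\Out$ & stochastic $\A\times\A$ matrices, and outcomes\\
$\hM$ & behavior observed in the sample, Definition~\ref{de:scheme}\\
$m$, $n$, $N$ & sample size, sample size per action, and number of players\\
$U^s(\sigma)$ & unnormalized interim payoff vector after message $s$\\
$V$ & guaranteed payoff, \eqref{eq:V}\\
$W$ & distance between outcomes\\
$\lambda_{\hM}$, $\blam_M$ & law of the recommended flow after $\hM$, and its mean under $M$\\
$\mu_\sigma$ & outcome of the behavior $\sigma$\\
$\Psi$, $\psi$ & objective and designer payoff function\\
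BCWE & Bayes correlated Wardrop equilibrium, Definition~\ref{de:bcwe}\\
BWE & Bayesian Wardrop equilibrium, Definition~\ref{de:bwe}
\end{longtable}

\end{document}
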